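\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand\R{\mathbb R}
\newcommand\CS{\mathcal S}
\newcommand\EE{\mathbb E}
\newcommand\tA{{\widetilde{A}}}
\newcommand\rk{\operatorname{rank}}
\newcommand\tr{\operatorname{tr}}

\title{Robust Dense Clusters in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C42, 05C65; Secondary 05C50, 15A18}
\begin{document}

\begin{abstract}
Billig proved that the maximum density of a subgraph in a weighted hypergraph equals both the minimum of the largest column sum of a support matrix $A$ and the minimum of the largest eigenvalue of $A^TA$. We extend both formulas to $\delta_k$, the smallest maximum density that can be reached by deleting $k$ vertices. We prove that $\delta_k$ is exactly the distance, in the column sum norm, between the support matrices and the matrices of non-negative rank at most $k$. We also prove that the minimum of the $(k+1)$-st eigenvalue of $A^TA$ determines $\delta_k$ up to a factor that depends only on the size of the hyperedges. For graphs this factor is $2$, which is best possible for every $k \geq 1$. The sum of all but the $k$ largest eigenvalues satisfies an exact formula.
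\end{abstract}

\maketitle

\section{Introduction}

A dense cluster in a hypergraph may owe its density to a few vertices. If the hyperedges record the purchases of customers, for example, a handful of bestsellers can produce a dense subgraph that falls apart once they are removed. In this paper we show that support matrices measure how much density survives such a removal.

Let $H$ be a hypergraph with $n$ vertices and $m$ hyperedges. Its density is $\alpha(H) = m/n$, and $\alpha_{\max}(H)$ denotes the largest density of a subgraph in $H$. For a set of vertices $S$, let $H - S$ be obtained by deleting $S$ and all hyperedges that meet $S$. We are interested in the following

\noindent
{\bf Density Deletion Problem:}
For $0 \leq k < n$ determine
$$\delta_k(H) = \min_{|S| = k} \alpha_{\max}(H - S).$$

The case $k=0$ is the Densest Subgraph Problem. For graphs it was solved with network flows by Goldberg \cite{Go} and with linear programming by Charikar \cite{C}. Billig \cite{Bi} described its optimal value in terms of the following matrices.

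\begin{definition}
A support matrix for $H$ is a non-negative $m \times n$ matrix in which row $i$ has sum $1$ and vanishes outside the $i$-th hyperedge. The set of support matrices is denoted by $\CS(H)$.
\end{definition}

Let $\lambda_1(A) \geq \ldots \geq \lambda_n(A)$ be the eigenvalues of $A^TA$, and let $\|X\|_1 = \max_j \sum_i |x_{ij}|$ be the column sum norm. The main result of \cite{Bi} is
\begin{equation}
\label{billig}
\delta_0(H) = \min_{A \in \CS(H)} \lambda_1(A) = \min_{A \in \CS(H)} \|A\|_1 .
\end{equation}

Much more is known about the column sums. Their optimal values are the densities in a canonical decomposition of $H$, which goes back to Fujishige \cite{F} (see also \cite{DCS}) and is called the spectral decomposition in \cite{Bi}. Chan and Xue \cite{CX} showed that the corresponding matrices solve a whole family of divergence minimization problems at once. Recent algorithms can be found in \cite{GTa, NE}. This decomposition does not determine $\delta_k$, even approximately. A star and a path with the same number $m \geq 3$ of edges each form a single factor of density $m/(m+1)$, but $\delta_1 = 0$ for the star and $\delta_1 \geq \frac12$ for the path.

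Deleting vertices to reduce density was studied by Bazgan, Nichterlein and Vazquez Alferez \cite{BNV} and by Chandrasekaran, Chekuri and Kulkarni \cite{CCK}. The problem is NP-hard, since $\delta_k(H) = 0$ means that $H$ has a vertex cover of size $k$. The algorithms in \cite{CCK} lose a factor in the number of deleted vertices.

Our first result extends the eigenvalue formula in (\ref{billig}) to the whole spectrum.

\begin{theorem}
\label{introeigen}
Suppose that all hyperedges of $H$ have at most $r$ vertices, $r \geq 2$. Then for all $0 \leq k < n$
$$\frac{\delta_k(H)}{C_r} \leq \min_{A \in \CS(H)} \lambda_{k+1}(A) \leq \delta_k(H),$$
where $C_2 = 2$ and $C_r = 2^{2r+1}$ for $r \geq 3$. For every $k \geq 1$, each of the two bounds with $r=2$ is attained by a graph.
\end{theorem}

Thus equality does not persist beyond $k=0$, but the loss depends neither on $k$ nor on the size of $H$, and the number of deleted vertices is exactly $k$.

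Our second result extends the column sum formula with no loss at all. The non-negative rank $\rk_+ B$ of a non-negative matrix $B$ is the least number of non-negative matrices of rank one with sum $B$.

\begin{theorem}
\label{introsum}
For every hypergraph $H$ and all $0 \leq k < n$
$$\delta_k(H) = \min_{A \in \CS(H)} \ \min_{\rk_+ B \leq k} \|A - B\|_1 .$$
If $B$ ranges over all real matrices of rank at most $k$, and hyperedges have at most $r$ vertices, then the minimum is still at least $\delta_k(H)/r$.
\end{theorem}

There is also an exact formula for the eigenvalues.

\begin{theorem}
For every hypergraph $H$ and all $0 \leq k < n$
$$\min_{A \in \CS(H)} \sum_{j > k} \lambda_j(A) = \min_{|S| = k} \ \sum_{e \cap S = \varnothing} \frac{1}{|e|}.$$
\end{theorem}

We know of no earlier estimates for the minimum of $\lambda_{k+1}(A)$ with $k \geq 1$. The closest results come from three directions. The maximal volume method for selecting columns of a matrix \cite{GT, OZ} gives the lower bound in Theorem \ref{introeigen} with $r(k+1)$ in place of $C_r$, see Proposition \ref{more}. Our main task is to remove this dependence on $k$. Hedetniemi, Jacobs and Trevisan \cite{HJT} proved that the number of Laplacian eigenvalues of a graph in $[0,1)$ is at most its domination number, and the same holds for the signless Laplacian \cite{CJT}. The latter statement concerns one support matrix, the one with all non-zero entries equal to $\frac12$, while we must handle every way of splitting the edges. Finally, eigenvalues optimized over reweightings of a hypergraph are related to its expansion by Lau, Tung and Wang \cite{LTW}.

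We do not determine the best constant for $r \geq 3$. Complete hypergraphs show that it is at least $r$, and the constant $2r$ suffices if $2k$ vertices may be deleted.

\begin{question}
Does Theorem \ref{introeigen} hold with $C_r = r$? Does the equality in Theorem \ref{introsum} hold for the ordinary rank when $k \geq 2$?
\end{question}

The theorems above are stated for unit weights. We prove them for arbitrary positive weights on vertices and hyperedges, with the same constants.

The paper is organized as follows. Section \ref{hyper} contains the definitions, the upper bounds and the statement of the Main Theorem. Its part on column sums is proved in Section \ref{columns}. The eigenvalues are treated in Section \ref{graphs} for graphs and in Section \ref{general} for hypergraphs. In Section \ref{sharp} we discuss the constants, and in Section \ref{sums} we compute the sums of eigenvalues.

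\section{Weighted hypergraphs and deletion of vertices}
\label{hyper}

Let $H$ have vertex set $V = \{1, \ldots, n\}$ and hyperedges $e_1, \ldots, e_m$. We identify a hyperedge with its support, a non-empty subset of $V$, and allow different hyperedges to have the same support. Vertex $j$ has weight $w_j > 0$ and hyperedge $e_i$ has weight $u_i > 0$. A subgraph consists of a non-empty set of vertices together with some hyperedges contained in this set. Its density is the total weight of its hyperedges divided by the total weight of its vertices.

We define $\alpha_{\max}$ and $\delta_k$ as in the Introduction, and assume throughout that $0 \leq k < n$. Enlarging $S$ cannot increase $\alpha_{\max}(H-S)$, so $\delta_k(H) \leq \alpha_{\max}(H-S)$ whenever $|S| \leq k$.

\begin{definition}[\cite{Bi}]
A support matrix for a weighted hypergraph $H$ is a non-negative $m \times n$ matrix $A$ such that $a_{ij} = 0$ for $j \notin e_i$, and $\sum_j w_j a_{ij} = u_i$ for all $i$.
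\end{definition}

Let $W$ and $U$ be the diagonal matrices with entries $w_j$ and $u_i$, and set $\tA = U^{-\frac12} A W^{\frac12}$. From now on $\lambda_1(A) \geq \ldots \geq \lambda_n(A)$ are the eigenvalues of $\tA^T \tA$. With these definitions (\ref{billig}) holds for weighted hypergraphs (\cite{Bi}, Theorems 2.6 and 4.1). Vertices lying in no hyperedge are excluded in \cite{Bi}. They only add zero columns, so we may allow them.

Set $p_{ij} = w_j a_{ij} / u_i$. Then $p_i = (p_{i1}, \ldots, p_{in})$ is a probability vector supported on $e_i$, and the entries of $\tA$ are $p_{ij} \sqrt{u_i / w_j}$. For $x = W^{\frac12} f$ we have
\begin{equation}
\label{forms}
\|x\|^2 = \sum_{j=1}^n w_j f_j^2, \qquad \|\tA x\|^2 = \sum_{i=1}^m u_i \, (p_i \cdot f)^2 .
\end{equation}

The rows and columns of $A$ that correspond to $H - S$ form a support matrix for $H-S$. Hence (\ref{billig}) gives
\begin{equation}
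\label{restrict}
\delta_k(H) \leq \max_{j \notin S} \sum_{i : \, e_i \cap S = \varnothing} a_{ij} \qquad \text{whenever } |S| \leq k .
\end{equation}

We begin with the upper bounds.

\begin{proposition}
\label{upper}
There exist $A \in \CS(H)$ and a non-negative matrix $B$ with $\rk_+ B \leq k$ such that $\|A - B\|_1 \leq \delta_k(H)$ and $\lambda_{k+1}(A) \leq \delta_k(H)$.
\end{proposition}
\begin{proof}
Choose $S$ with $|S| = k$ and $\alpha_{\max}(H-S) = \delta_k(H)$. By (\ref{billig}), $H-S$ has a support matrix with column sums at most $\delta_k(H)$. Extend it to $A \in \CS(H)$ by giving each hyperedge that meets $S$ a single non-zero entry, placed at one of its vertices in $S$. Let $B$ agree with $A$ in the columns from $S$ and vanish elsewhere. Then $\rk_+ B \leq k$ and $\|A-B\|_1 \leq \delta_k(H)$.

If $f$ vanishes on $S$, then by convexity
$$\sum_i u_i (p_i \cdot f)^2 \leq \sum_i u_i \sum_j p_{ij} f_j^2 = \sum_{j \notin S} w_j f_j^2 \sum_i a_{ij} \leq \delta_k(H) \sum_j w_j f_j^2 .$$
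These vectors form a subspace of dimension $n-k$, so $\lambda_{k+1}(A) \leq \delta_k(H)$ by (\ref{forms}) and the Courant--Fischer theorem.
\end{proof}

We can now state the Main Theorem.

\begin{theorem}
\label{main}
Let $H$ be a weighted hypergraph whose hyperedges have at most $r$ vertices. Then

\noindent
(a) $\displaystyle \min_{A \in \CS(H)} \ \min_{\rk_+ B \leq k} \|A - B\|_1 = \delta_k(H)$.

\noindent
(b) $\displaystyle \frac{\delta_k(H)}{r} \leq \min_{A \in \CS(H)} \ \min_{\rk B \leq k} \|A - B\|_1 \leq \delta_k(H)$.

\noindent
(c) If $r \leq 2$ then $\displaystyle \frac{\delta_k(H)}{2} \leq \min_{A \in \CS(H)} \lambda_{k+1}(A) \leq \delta_k(H)$.

\noindent
(d) For every $r$, $\displaystyle \frac{\delta_k(H)}{2^{2r+1}} \leq \min_{A \in \CS(H)} \lambda_{k+1}(A) \leq \delta_k(H)$.
\end{theorem}

By Proposition \ref{upper} all four minima are at most $\delta_k(H)$. It remains to prove the lower bounds for an arbitrary support matrix $A$.

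\section{Proof of the Main Theorem for column sums}
\label{columns}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Write $b_{ij} = \sum_{l=1}^k x_{il} y_{lj}$ with $x_{il}, y_{lj} \geq 0$. For each $l$ choose a vertex $z_l$ that minimizes $\sum_{i : \, z \notin e_i} x_{il}$ over $z \in V$, and let $S = \{z_1, \ldots, z_k\}$.

Fix $j \notin S$ and let $I$ be the set of all $i$ with $j \in e_i$ and $e_i \cap S = \varnothing$. For every $l$,
$$\sum_{i \in I} x_{il} \leq \sum_{i : \, z_l \notin e_i} x_{il} \leq \sum_{i : \, j \notin e_i} x_{il}.$$
Multiply by $y_{lj}$ and sum over $l$. Since $a_{ij} = 0$ for $j \notin e_i$, we get
$$\sum_{i \in I} b_{ij} \leq \sum_{i : \, j \notin e_i} b_{ij} = \sum_{i : \, j \notin e_i} |a_{ij} - b_{ij}| .$$
The indices in the last sum are not in $I$. Therefore
$$\sum_{i \in I} a_{ij} \leq \sum_{i \in I} |a_{ij} - b_{ij}| + \sum_{i \in I} b_{ij} \leq \|A - B\|_1,$$
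and (\ref{restrict}) shows that $\delta_k(H) \leq \|A-B\|_1$.
\end{proof}

\begin{remark}
If $B$ is a real matrix of rank one, replacing its entries by their absolute values gives a matrix of non-negative rank one and does not increase $\|A-B\|_1$. So for $k \leq 1$ the upper bound in (b) is an equality.
\end{remark}

For real matrices of higher rank the summands of rank one may cancel, and the argument above breaks down. We use the maximal volume principle \cite{GT}, after a rescaling of the vertices that is adapted to $A - B$.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $\rk B \leq k$ and $Q = A - B$, and fix $\mu > r\|Q\|_1$. Define a non-negative $n \times n$ matrix $N$ by
$$N_{vj} = \frac{w_j}{w_v} \sum_{i : \, v \in e_i} |q_{ij}| .$$
Then $\sum_v w_v N_{vj} = w_j \sum_i |e_i| \, |q_{ij}| \leq r \|Q\|_1 w_j$. This means that $N$ has operator norm less than $\mu$ with respect to the norm $\sum_j w_j |x_j|$. Hence the series $h = \sum_{t \geq 0} \mu^{-t} N^t \mathbf{1}$ converges, where $\mathbf 1$ is the vector of ones. All entries of $h$ are positive, and $Nh = \mu(h - \mathbf 1) \leq \mu h$.

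The subspace $L = \ker (BW)$ has dimension $d \geq n-k$. Let $Y$ be an $n \times d$ matrix whose columns form a basis of $L$, and let $Y_T$ be its submatrix with rows in $T$. Choose $T \subset V$ with $|T| = d$ to maximize $|\det Y_T| / \prod_{j \in T} h_j$. Then $Y_T$ is invertible.

Fix $v \in T$. There is a unique $f \in L$ that vanishes on $T \setminus \{v\}$ and has $f_v = h_v$. For $j \notin T$, Cramer's rule and the choice of $T$ give
$$|f_j| = h_v \, \frac{|\det Y_{(T \setminus \{v\}) \cup \{j\}}|}{|\det Y_T|} \leq h_j .$$
Thus $|f_j| \leq h_j$ for all $j$. If $v \in e_i \subset T$ then
$$a_{iv} w_v h_v = (AWf)_i = (QWf)_i \leq \sum_j |q_{ij}| w_j h_j .$$
Summing over these $i$, we obtain
$$w_v h_v \sum_{i : \, e_i \subset T} a_{iv} \leq w_v (Nh)_v \leq \mu \, w_v h_v .$$
Now (\ref{restrict}) with $S = V \setminus T$ yields $\delta_k(H) \leq \mu$. Let $\mu$ tend to $r\|Q\|_1$.
\end{proof}

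\section{Higher eigenvalues for graphs}
\label{graphs}

Both eigenvalue bounds use the following consequence of Brouwer's theorem, due to Hartman and Stampacchia \cite{HS}.

\begin{lemma}
\label{fixed}
Let $K$ be a non-empty compact convex set in a Euclidean space, and let $F$ be a continuous map from $K$ to this space. Then there is $z \in K$ such that $(F(z), z^\prime) \leq (F(z), z)$ for all $z^\prime \in K$.
\end{lemma}
\begin{proof}
Take a fixed point of the map that sends $z$ to the point of $K$ nearest to $z + F(z)$.
\end{proof}

For graphs we prove a stronger statement, in which the entries may have any signs.

\begin{theorem}
\label{sparse}
Let $X$ be a real $m \times n$ matrix with at most two non-zero entries in each row, and let $\lambda$ be the $(k+1)$-st largest eigenvalue of $X^TX$. Then there is a set $S$ of at most $k$ columns such that the rows of $X$ vanishing on $S$ form a matrix $X^\prime$ with $\|X^\prime x\|^2 \leq 2\lambda \|x\|^2$ for all $x \in \R^n$.
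\end{theorem}

Theorem \ref{main}(c) follows by taking $X = \tA$. Indeed, the part of $\tA$ corresponding to $H-S$ is a submatrix of $X^\prime$, so $\alpha_{\max}(H-S) \leq 2\lambda_{k+1}(A)$ by (\ref{billig}).

The idea is to change the diagonal of $X^TX$ so that, after a rescaling of the coordinates, every row treats its two ends equally. Lemma \ref{fixed} provides a rescaling for which this change increases the $(k+1)$-st eigenvalue by an arbitrarily small amount at most. We then minimize a potential, as in Favaron's theorem on dominating sets of small degree \cite{Fa}.

\begin{proof}[Proof of Theorem \ref{sparse}]
There are finitely many sets $S$, so it suffices to prove the claim with an arbitrary $\mu > \lambda$ in place of $\lambda$. We may discard the zero rows.

\smallskip
\noindent
Step 1. Let $g \in \R^n$ have positive entries. We attach a quadratic form to each row. A row with a single non-zero entry $a$, in column $v$, gets the form $a^2 x_v^2$. Suppose that a row has non-zero entries $a$ and $b$ in columns $v$ and $z$, named so that $|a| g_v \geq |b| g_z$. Set
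$$t = \frac{|b| g_z}{|a| g_v} \in (0,1]$$
and attach to this row the form
\begin{equation}
\label{rowform}
(1-t)^2 a^2 x_v^2 + \left( \sqrt{t} \, a x_v + \frac{b x_z}{\sqrt{t}} \right)^2 .
\end{equation}
When $t=1$ the two ways of naming the columns give the same form, so (\ref{rowform}) is continuous in $g$. Let $M_g$ be the symmetric matrix of the sum of all these forms.

The form (\ref{rowform}) equals
$$(a x_v + b x_z)^2 + (t^2 - t) a^2 x_v^2 + (t^{-1} - 1) b^2 x_z^2 .$$
The last two terms cancel at $x = g$, because $b^2 g_z^2 = t^2 a^2 g_v^2$. Their coefficients are at least $-a^2/4$ and $0$ respectively. Thus $M_g - X^TX$ is a diagonal matrix whose entries $\Delta_j$ satisfy
\begin{equation}
\label{shift}
\sum_j \Delta_j g_j^2 = 0, \qquad \sum_j \Delta_j \geq - \frac14 \tr (X^TX).
\end{equation}

\smallskip
\noindent
Step 2. Let $L$ be spanned by orthonormal eigenvectors of $X^TX$ for its $n-k$ smallest eigenvalues. Let $K$ be the set of positive semidefinite $n \times n$ matrices with trace $1$ and image in $L$. Choose $\varepsilon > 0$ with $\lambda + \frac{\varepsilon}{4} \tr(X^TX) < \mu$, and for $Z \in K$ define $g(Z)_j = \sqrt{Z_{jj} + \varepsilon}$.

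Apply Lemma \ref{fixed} to the map $Z \mapsto M_{g(Z)}$ in the space of symmetric matrices with the trace inner product. Let $Z$ be the resulting point, and fix $g = g(Z)$. If $x \in L$ is a unit vector then $xx^T \in K$, and (\ref{shift}) gives
\begin{equation}
\label{small}
x^T M_g x \leq \tr(M_g Z) = \tr(X^TXZ) + \sum_j \Delta_j (g_j^2 - \varepsilon) < \mu .
\end{equation}

\smallskip
\noindent
Step 3. Regard a row $i$ with two non-zero entries as an edge joining its columns $v_i$ and $z_i$, and give it the weight $c_i = |ab| g_{v_i} g_{z_i}$. Since $ta^2 = c_i/g_{v_i}^2$ and $b^2/t = c_i/g_{z_i}^2$, we have
\begin{equation}
\label{symm}
x^T M_g x = \sum_j \ell_j \frac{x_j^2}{g_j^2} + \sum_i c_i \left( \frac{x_{v_i}}{g_{v_i}} \pm \frac{x_{z_i}}{g_{z_i}} \right)^2 .
\end{equation}
Here the numbers $\ell_j \geq 0$ collect the first terms in (\ref{rowform}) and the rows with one non-zero entry. Choose a set of columns $T$ that minimizes
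$$\Phi(T) = \sum_{j \in T} (\ell_j - \mu g_j^2) + \sum_{i : \, v_i, z_i \in T} c_i .$$
Let $d_j$ be the sum of $\ell_j$ and the weights of all edges that join $j$ to an element of $T$. Adding or removing one column does not decrease $\Phi$, so
$$d_j \leq \mu g_j^2 \ \text{ for } j \in T, \qquad d_j \geq \mu g_j^2 \ \text{ for } j \notin T .$$

If $x$ vanishes on $T$, then omitting from (\ref{symm}) the edges with no end in $T$ gives
$$x^T M_g x \geq \sum_{j \notin T} d_j \frac{x_j^2}{g_j^2} \geq \mu \|x\|^2 .$$
By (\ref{small}), no non-zero vector of $L$ vanishes on $T$. Hence $|T| \geq n-k$, and the complement $S$ of $T$ has at most $k$ elements.

\smallskip
\noindent
Step 4. Consider a row of $X^\prime$ with two non-zero entries. Both of its ends lie in $T$. It contributes $(1-t)^2a^2 + ta^2 = (1-t+t^2)a^2$ to $d_v/g_v^2$, and $b^2/t$ to $d_z/g_z^2$. By the Cauchy--Schwarz inequality,
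$$(a x_v + b x_z)^2 \leq \left( \frac{1}{1-t+t^2} + t \right) \left( (1-t+t^2) a^2 x_v^2 + \frac{b^2}{t} x_z^2 \right).$$
The first factor on the right is at most $2$, because
$$(2-t)(1-t+t^2) = 1 + (1-t)^3 \geq 1 .$$
A row of $X^\prime$ with one non-zero entry contributes $a^2$ to $d_v/g_v^2$. All other contributions to the numbers $d_j$ are non-negative. Summing over the rows of $X^\prime$, we conclude that
$$\|X^\prime x\|^2 \leq 2 \sum_{j \in T} d_j \frac{x_j^2}{g_j^2} \leq 2 \mu \|x\|^2 .$$
\end{proof}

\section{Higher eigenvalues for hypergraphs}
\label{general}

In this section we prove Theorem \ref{main}(d). We build the set of surviving vertices one vertex at a time, and use Lemma \ref{fixed} at every step.

Let $\lambda = \lambda_{k+1}(A)$ and fix $\mu > 2^{2r+1} \lambda$. By (\ref{forms}) there is a subspace $L \subset \R^n$ of dimension $n-k$ such that
\begin{equation}
\label{low}
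\sum_i u_i (p_i \cdot f)^2 \leq \lambda \sum_j w_j f_j^2 \qquad \text{for all } f \in L .
\end{equation}
We write $T + v$ for $T \cup \{v\}$.

\begin{definition}
Let $T \subset V$. A vertex $j \notin T$ is free for $T$ if
$$\sum_{i : \, e_i \setminus T = \{j\}} u_i \leq \mu w_j ,$$
and is blocked for $T$ otherwise. A set is admissible if it can be built from $\varnothing$ by successively adding a vertex that is free for the current set. An admissible set with no free vertices is called terminal.
\end{definition}

A vertex that is blocked for $T$ remains blocked when other vertices are added to $T$.

Let $T$ be admissible, and assign each hyperedge contained in $T$ to its vertex that was added last. Vertex $j$ receives weight at most $\mu w_j$, so every subgraph with vertices in $T$ has density at most $\mu$. It is therefore enough to find an admissible set with at least $n-k$ elements. This gives $\delta_k(H) \leq \mu$, and we may let $\mu$ tend to $2^{2r+1}\lambda$.

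Suppose, for a contradiction, that all admissible sets have fewer than $n-k$ elements. For every terminal set $R$ we can then fix a vector $f^R \in L$ that vanishes on $R$ and satisfies $\sum_j w_j (f^R_j)^2 = 1$.

For every other admissible set $T$ we shall choose a probability distribution $\theta^T$ on its free vertices. These distributions define a random process: from the set $T$ we move to $T+v$ with probability $\theta^T_v$, and we continue until a terminal set $R$ is reached. The outcome of the process is the random vector $f = f^R$. Let $\EE_T$ denote the expectation for the process started at $T$. In this process $f$ always vanishes on $T$.

\begin{lemma}
\label{priority}
The distributions can be chosen so that $\theta^T_v > 0$ implies $\EE_T f_v^2 \geq \EE_T f_j^2$ for all vertices $j$ that are free for $T$.
\end{lemma}
\begin{proof}
We choose them in order of decreasing $|T|$. When we come to $T$, the processes started at the sets $T+v$ are already defined. For a distribution $\theta$ on the free vertices and a free vertex $j$, set $F(\theta)_j = \sum_v \theta_v \, \EE_{T+v} f_j^2$. Lemma \ref{fixed} gives $\theta$ with $\sum_j \theta_j F(\theta)_j = \max_j F(\theta)_j$. Take $\theta^T = \theta$. Then $\EE_T f_j^2 = F(\theta)_j$, and $\theta$ is supported on the vertices where this number is largest.
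\end{proof}

In other words, each $\theta^T$ is a symmetric equilibrium in the sense of Nash \cite{N}. We fix these distributions for the rest of the section.

Consider a run $T_0 \subset T_1 \subset \ldots \subset R$ of the process. We say that a hyperedge $e$ {\it charges} a vertex $j$ if one of the following holds:

(1) $e \setminus T_0 = \{j\}$.

(2) For some $t \geq 1$ we have $e \setminus T_t = \{j\}$, and all vertices of $e \setminus T_{t-1}$ are free for $T_{t-1}$.

\noindent
The sets $e \setminus T_t$ decrease, so $e$ charges at most one vertex. Set $Y_e = f_j^2$ if $e$ charges $j$, and $Y_e = 0$ if $e$ charges no vertex. Let $y_e(T) = \EE_T Y_e$.

Define $\gamma_1 = 1$ and $\gamma_s = 2\gamma_{s-1} + \sqrt{s}$ for $s \geq 2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{gamma}
\gamma_s^2 = 4^s \Big( \sum_{i=1}^s 2^{-i} \sqrt{i} \Big)^2 \leq 4^s \sum_{i=1}^\infty 2^{-i} \, i = 2^{2s+1}.
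\end{equation}

\begin{lemma}
\label{charge}
Let $T$ be admissible and let $e$ be a hyperedge with $s = |e \setminus T| \geq 1$. For every probability vector $p$ supported on $e \setminus T$,
$$y_e(T) \leq \gamma_s^2 \ \EE_T (p \cdot f)^2 .$$
\end{lemma}
\begin{proof}
We use downward induction on $|T|$. If $s=1$ the two sides are equal. If $s \geq 2$ and some vertex of $e \setminus T$ is blocked for $T$, then this vertex stays blocked and is never added, so $y_e(T) = 0$. These two cases cover all terminal sets.

Now let $s \geq 2$, and let all vertices of $e \setminus T$ be free for $T$. We claim that
\begin{equation}
\label{recursion}
y_e(T) = \sum_v \theta_v^T \, y_e(T+v).
\end{equation}
To see this, compare a run starting at $T_0 = T$ with the same run starting at $T_1$. If $e \setminus T_1$ is a single vertex, then $e$ charges this vertex in the first run by (2) and in the second run by (1). If $|e \setminus T_1| \geq 2$, then in both runs a charge can only come from (2) at a later step, and the conditions coincide. So $Y_e$ is the same for both runs, which proves (\ref{recursion}).

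Set $\beta = \gamma_{s-1}/\gamma_s$, so that $1 - 2\beta = \sqrt{s}/\gamma_s > 0$. We consider two cases.

Suppose first that $p_v \leq 1-\beta$ for all $v$ with $\theta^T_v > 0$. If such a vertex $v$ is not in $e$, the induction assumption gives $y_e(T+v) \leq \gamma_s^2 \, \EE_{T+v} (p \cdot f)^2$. If $v \in e$, apply the induction assumption to the restriction of $p/(1-p_v)$ to $e \setminus (T+v)$. Since $f_v = 0$ in the process started at $T+v$, we get
$$y_e(T+v) \leq \frac{\gamma_{s-1}^2}{(1-p_v)^2} \, \EE_{T+v} (p \cdot f)^2 \leq \gamma_s^2 \, \EE_{T+v} (p \cdot f)^2 .$$
The Lemma follows from (\ref{recursion}) in this case.

Suppose next that $p_v > 1-\beta$ for some $v$ with $\theta^T_v > 0$. Let $\sigma = (\EE_T f_v^2)^{\frac12}$. By Lemma \ref{priority}, $\EE_T f_j^2 \leq \sigma^2$ for all $j \in e \setminus T$. The triangle inequality in $L^2$ gives
$$\left( \EE_T (p \cdot f)^2 \right)^{\frac12} \geq p_v \sigma - (1-p_v) \sigma \geq (1-2\beta) \sigma = \frac{\sqrt{s}}{\gamma_s} \, \sigma .$$
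On the other hand, $y_e(T) \leq \sum_{j \in e \setminus T} \EE_T f_j^2 \leq s \sigma^2$. These two estimates complete the proof.
\end{proof}

Let us now finish the proof of Theorem \ref{main}(d). Start the process at $T_0 = \varnothing$, and consider a run that ends at $R$. Every vertex $j \notin R$ is blocked for $R$. Let $t$ be the first index for which $j$ is blocked for $T_t$.

Every hyperedge $e$ with $e \setminus T_t = \{j\}$ charges $j$. For $t=0$ this holds by (1). For $t \geq 1$ it holds by (2), because $e \setminus T_{t-1}$ can only contain $j$ and the vertex added at step $t$, and both are free for $T_{t-1}$. Hence the hyperedges that charge $j$ have total weight greater than $\mu w_j$. Since $f$ vanishes on $R$, in every run
$$\mu = \mu \sum_{j \notin R} w_j f_j^2 \leq \sum_i u_i Y_{e_i} .$$
Take expectations, and apply Lemma \ref{charge} to each $e_i$ with $T = \varnothing$ and $p = p_i$. Together with (\ref{gamma}) and (\ref{low}) this gives
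$$\mu \leq 2^{2r+1} \, \EE_\varnothing \sum_i u_i (p_i \cdot f)^2 \leq 2^{2r+1} \lambda ,$$
contrary to the choice of $\mu$. The Main Theorem is proved.

\section{Sharpness of the constants}
\label{sharp}

The following examples show that neither bound in Theorem \ref{main}(c) can be improved for any $k \geq 1$. All weights in these examples are equal to $1$.

\begin{proposition}
Let $k \geq 1$ and $r \geq 2$.

\noindent
(a) If $H$ consists of $k+1$ disjoint hyperedges of size $r$, then $\lambda_{k+1}(A) \geq \delta_k(H) > 0$ for all $A \in \CS(H)$.

\noindent
(b) If $H$ is the complete $r$-uniform hypergraph on $n \geq k+r$ vertices, then $\delta_k(H) > 0$, and $\lambda_{k+1}(A) \leq \delta_k(H)/r$ for some $A \in \CS(H)$.
\end{proposition}
\begin{proof}
In part (a) we have $\delta_k(H) = 1/r$. The $k+1$ rows of $A$ are orthogonal, and each has squared length at least $1/r$.

In part (b) the density $\binom{t}{r}/t = \binom{t-1}{r-1}/r$ of a complete subgraph on $t$ vertices is non-decreasing in $t$, so $\delta_k(H) = \binom{n-k-1}{r-1}/r$. Fix a set $S$ of $k-1$ vertices. Give each hyperedge that meets $S$ a single non-zero entry, at a vertex in $S$, and give every other hyperedge the entry $1/r$ at each of its vertices. The block of $A^TA$ on the $n-k+1$ vertices outside $S$ is
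$$\frac{1}{r^2} \binom{n-k-1}{r-1} I + \frac{1}{r^2} \binom{n-k-1}{r-2} J,$$
where $J$ is the matrix of ones. Thus $\|Ax\|^2 = \frac1r \delta_k(H) \|x\|^2$ for all $x$ that vanish on $S$ and have sum $0$. These vectors form a subspace of dimension $n-k$.
\end{proof}

If more than $k$ vertices may be deleted, a standard maximal volume argument (compare \cite{GT, OZ}) gives a constant that is linear in $r$. We include it for comparison with the Main Theorem.

\begin{proposition}
\label{more}
Let the hyperedges of a weighted hypergraph $H$ have at most $r$ vertices, and let $k \leq l < n$. Then for every $A \in \CS(H)$
$$\delta_l(H) \leq \frac{r(l+1)}{l+1-k} \, \lambda_{k+1}(A).$$
\end{proposition}
\begin{proof}
Let $M = \tA^T\tA$ and $\lambda = \lambda_{k+1}(A)$, and fix $\mu > \lambda (l+1)/(l+1-k)$. Denote by $M_S$ the principal submatrix of $M$ on $S$, with $\det M_\varnothing = 1$. Choose $S \subset V$ to maximize $\mu^{-|S|} \det M_S$. Then $M_S$ is invertible.

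Comparing $S$ with its subsets of size $|S|-1$, we see that the diagonal entries of $M_S^{-1}$ are at most $1/\mu$. Suppose that $|S| > l$. By interlacing, $M_S$ has at least $|S|-k$ eigenvalues in $(0,\lambda]$, so $(|S|-k)/\lambda \leq \tr M_S^{-1} \leq |S|/\mu$. This contradicts the choice of $\mu$. Hence $|S| \leq l$.

For $j \notin S$, the squared distance from column $j$ of $\tA$ to the span of the columns in $S$ is $\det M_{S+j} / \det M_S \leq \mu$. The columns in $S$ vanish in the rows of $H-S$, and therefore
$$\sum_{i : \, e_i \cap S = \varnothing} u_i p_{ij}^2 \leq \mu w_j .$$
Sum this over the vertices of any subgraph in $H-S$. Since $\sum_j p_{ij}^2 \geq 1/r$, the density of this subgraph is at most $r\mu$. Now let $\mu$ tend to $\lambda (l+1)/(l+1-k)$.
\end{proof}

The constant here is at most $2r$ for $l = 2k$. For $l=k$ it equals $r(k+1)$, while the constants in Theorem \ref{main} do not grow with $k$.

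\section{Sums of eigenvalues}
\label{sums}

We end with an exact formula that holds for hyperedges of any size. Let $w(e) = \sum_{j \in e} w_j$.

\begin{theorem}
For every weighted hypergraph $H$,
$$\min_{A \in \CS(H)} \sum_{j>k} \lambda_j(A) = \min_{|S|=k} \ \sum_{i : \, e_i \cap S = \varnothing} \frac{u_i}{w(e_i)} .$$
\end{theorem}
\begin{proof}
Let $x_i \in \R^n$ be row $i$ of $\tA$. By the Cauchy--Schwarz inequality,
$$\|x_i\|^2 = u_i \sum_{j \in e_i} \frac{p_{ij}^2}{w_j} \geq \frac{u_i}{w(e_i)},$$
with equality if $p_{ij} = w_j / w(e_i)$ for all $j \in e_i$.

Given $S$ with $|S| = k$, make this choice of $p_i$ for the hyperedges of $H-S$, and concentrate every other $p_i$ at a vertex in $S$. The diagonal entries of $\tA^T\tA$ outside $S$ then add up to $\sum_{e_i \cap S = \varnothing} u_i/w(e_i)$. By interlacing, the sum of the $n-k$ smallest eigenvalues is at most the sum of any $n-k$ diagonal entries. This proves that the left side is at most the right side.

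For the opposite inequality we use volume sampling, in the spirit of \cite{DRVW}. Let $A$ be arbitrary, and let $P$ be the orthogonal projection onto the span of orthonormal eigenvectors for $\lambda_{k+1}(A), \ldots, \lambda_n(A)$. The principal minors $\det P_T$ with $|T| = n-k$ are the probabilities of a random set $T$, and $\Pr(e \subset T) = \det P_e$ for every $e \subset V$ (see \cite{L}). The eigenvalues of $P_e$ lie in $[0,1]$, so the smallest of them is at least $\det P_e$. Since $x_i$ is supported on $e_i$,
$$\sum_{j>k} \lambda_j(A) = \sum_i x_i^T P x_i \geq \sum_i \|x_i\|^2 \det P_{e_i} \geq \EE \sum_{i : \, e_i \subset T} \frac{u_i}{w(e_i)} .$$
For some $T$ the last sum does not exceed its expectation. Take $S = V \setminus T$.
\end{proof}

To summarize, the minimax formulas (\ref{billig}) are the first members of a sequence indexed by the number of deleted vertices. Subtracting $k$ non-negative matrices of rank one from a support matrix achieves exactly as much as deleting $k$ vertices. Discarding its $k$ largest eigenvalues achieves the same up to a factor that depends only on the size of the hyperedges.

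\begin{thebibliography}{99}

\bibitem{BNV} C. Bazgan, A. Nichterlein, S. Vazquez Alferez, {\it Destroying densest subgraphs is hard}, Proceedings of SWAT 2024.

\bibitem{Bi} Y. Billig, {\it Dense clusters in hypergraphs}, arXiv:2304.02752 (2023).

\bibitem{CJT} D. M. Cardoso, D. P. Jacobs, V. Trevisan, {\it Laplacian distribution and domination}, arXiv:1609.04482 (2016).

\bibitem{CX} T-H. H. Chan, Q. Xue, {\it Symmetric splendor: unraveling universally closest refinements and Fisher market equilibrium through density-friendly decomposition}, arXiv:2406.17964 (2024).

\bibitem{CCK} K. Chandrasekaran, C. Chekuri, S. Kulkarni, {\it On deleting vertices to reduce density in graphs and supermodular functions}, arXiv:2503.08828 (2025).

\bibitem{C} M. Charikar, {\it Greedy approximation algorithms for finding dense components in a graph}, Proceedings of APPROX 2000, 84--95.

\bibitem{DCS} M. Danisch, T-H. H. Chan, M. Sozio, {\it Large scale density-friendly graph decomposition via convex programming}, Proceedings of WWW 2017, 233--242.

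\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala, G. Wang, {\it Matrix approximation and projective clustering via volume sampling}, Theory Comput. {\bf 2} (2006), 225--247.

\bibitem{Fa} O. Favaron, {\it On a conjecture of Fink and Jacobson concerning $k$-domination and $k$-dependence}, J. Combin. Theory Ser. B {\bf 39} (1985), 101--102.

\bibitem{F} S. Fujishige, {\it Lexicographically optimal base of a polymatroid with respect to a weight vector}, Math. Oper. Res. {\bf 5} (1980), 186--196.

\bibitem{Go} A. V. Goldberg, {\it Finding a maximum density subgraph}, Technical Report UCB/CSD-84-171, University of California, Berkeley, 1984.

\bibitem{GT} S. A. Goreinov, E. E. Tyrtyshnikov, {\it The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math. {\bf 280} (2001), 47--51.

\bibitem{GTa} E. Grigorescu, M. Taziki, {\it A linear-time approximation scheme for the densest subgraph problem}, arXiv:2608.11094 (2026).

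\bibitem{HS} P. Hartman, G. Stampacchia, {\it On some non-linear elliptic differential-functional equations}, Acta Math. {\bf 115} (1966), 271--310.

\bibitem{HJT} S. T. Hedetniemi, D. P. Jacobs, V. Trevisan, {\it Domination number and Laplacian eigenvalue distribution}, European J. Combin. {\bf 53} (2016), 66--71.

\bibitem{LTW} L. C. Lau, K. C. Tung, R. Wang, {\it Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues}, arXiv:2211.09776 (2022).

\bibitem{L} R. Lyons, {\it Determinantal probability measures}, Publ. Math. Inst. Hautes \'Etudes Sci. {\bf 98} (2003), 167--212.

\bibitem{N} J. Nash, {\it Non-cooperative games}, Ann. of Math. {\bf 54} (1951), 286--295.

\bibitem{NE} T. D. Nguyen, A. Ene, {\it Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems}, arXiv:2405.18809 (2024).

\bibitem{OZ} A. I. Osinsky, N. L. Zamarashkin, {\it Pseudo-skeleton approximations with better accuracy estimates}, Linear Algebra Appl. {\bf 537} (2018), 221--249.

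\end{thebibliography}

\end{document}
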